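# A Short Proof of Doubly-Robust Inference for Conditional Average Treatment Effects with High-Dimensional Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baybutt and Navjeevan (2023) construct confidence intervals and uniform bands for conditional average treatment effects that tolerate misspecification of one of two high-dimensional nuisance models. We give a short proof of their validity, including the data-driven choice of penalties. A single Lindeberg inequality with relative error justifies both bootstraps in the procedure. A deterministic Lasso bound and second moment calculations do the rest. We use no chaining or Gaussian coupling and import no high-dimensional central limit theorem. The growth conditions for the bands are weaker than the original ones. We make explicit three hypotheses that the original proofs use but the statements omit, and show by example that the general statements fail without them.

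## 1 Introduction

Let $D\in\{0,1\}$ be a treatment, $Y_1,Y_0$ the potential outcomes, and $Y=DY_1+(1-D)Y_0$ the observed outcome. Suppose that treatment is unconfounded given controls $Z\in\mathbb R^{d_z}$, where $d_z$ may far exceed the sample size $n$. For a subvector $X\in\mathcal X$ of $Z$ of fixed dimension, the conditional average treatment effect (CATE) is
$$E[Y_1-Y_0\mid X=x].$$

Baybutt and Navjeevan (2023), henceforth BN, estimate this function by a series with $k$ terms, fitting one propensity score and one outcome regression per term. Their main result, BN Theorems 4.1 and 4.4, is that pointwise and uniform inference are valid when either model is correct.

Their first-stage analysis takes thirteen supporting lemmas, together with high-dimensional central limit and multiplier bootstrap theorems. Their second stage uses Dudley's inequality, two further maximal inequalities, the matrix Khinchin inequality and Yurinskii's coupling. For the last step it refers to Semenova and Chernozhukov (2021).

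This paper reaches the same conclusions with five lemmas, all proved here. Three observations shorten the argument.

1. The event that a maximum is large has a smooth indicator whose derivatives are bounded by multiples of itself. Lindeberg's method then compares a sum, with relative error, to every Gaussian vector of nearly the right covariance. This covers both bootstraps.
2. The compatibility condition can be written as one inequality valid for all vectors. It handles both Lasso problems, at the pilot penalties and at the final ones.
3. Nonnegativity of the basis lets conditional second moments control the series estimator. One calculation serves pointwise and uniform inference.

**Prior Literature.** The procedure is BN's. The calibrated losses and the decomposition of the first-stage bias come from Tan (2020), and the penalty rule from Chetverikov and Sørensen (2021). Our Lasso argument streamlines Tan's, using the standard localization by convexity (Bühlmann and van de Geer, 2011). The second stage is in the tradition of Newey (1997) and Belloni et al. (2015).

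Smoothing a maximum in order to compare distributions appears in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Relative-error approximations for maxima are proved by Kuchibhotla, Mukherjee and Banerjee (2021) and, with bootstrap versions, in the preprints arXiv:2612.11551 and arXiv:2612.20356. We need less than they prove, since we can afford to shift the threshold. Deng (2020) exploits the slack in an inflated bootstrap quantile, as we do. Lemma 5 and the idea of its proof are from Chernozhukov, Chetverikov and Kato (2015).

**Paper Structure.** Section 2 recalls the procedure and Section 3 states the main lemmas. Section 4 gives the inference results and compares their hypotheses with BN's. Section 5 passes to the CATE and Section 6 concludes. Appendix A contains the proofs. Appendix B contains counterexamples, which the proofs do not use.

**Notation.** We write $E_n$ for the sample mean, $P^*$ for probability given the data, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or operator, $\|\cdot\|_F$ is Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry. For a vector, $|b|$ is taken entrywise. Constants $C$, and those implied by $\lesssim$, depend only on the fixed constants in the assumptions. We write $U\lesssim_P V$ for $U=O_P(V)$. The vector $\mathcal N$ is standard normal, and $\Phi$ is the standard normal distribution function.

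## 2 Setup

We treat $g_0(x)=E[Y_1\mid X=x]$ until Section 5.

### 2.1 Setting

Let $\pi^\star=E[D\mid Z]$ and $m^\star=E[Y_1\mid Z]$. The working models are $\pi=(1+e^{-\gamma'Z})^{-1}$ and $m=\alpha'Z$, and the signal is
$$Y(\pi,m)=m+D(Y-m)/\pi .$$
Let $p=p(X)\in\mathbb R^k$, $k\ge2$, be the basis. Put
$$Q=E[pp'],\qquad \xi=\sup_x\|p(x)\|,\qquad \xi_\infty=\sup_x\|p(x)\|_\infty,\qquad a(x)=p(x)/\|p(x)\|.$$
The projection coefficient is $\beta=Q^{-1}E[pg_0]$. The approximation error is $r=g_0-p'\beta$, and $\bar r=\sup_x|r(x)|$.

**Assumption 1 (Identification).**

(i) The data are i.i.d., $(Y_1,Y_0)\perp D\mid Z$, and $\pi^\star$ is bounded away from 0 and 1.

(ii) The basis functions are nonnegative, and the eigenvalues of $Q$ are bounded above and away from zero.

(iii) At least one working model is correct.

In particular $Ep_j^2\lesssim1\lesssim\xi_\infty$.

### 2.2 Estimator and Inference Procedure

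For $j=1,\dots,k$ let
$$\hat\gamma_j\in\arg\min_\gamma\ E_n[p_j\{De^{-\gamma'Z}+(1-D)\gamma'Z\}]+\lambda_{\gamma,j}\|\gamma\|_1,$$
$$\hat\alpha_j\in\arg\min_\alpha\ \tfrac12E_n[p_jDe^{-\hat\gamma_j'Z}(Y-\alpha'Z)^2]+\lambda_{\alpha,j}\|\alpha\|_1 .$$
Let $\bar\gamma_j,\bar\alpha_j$ solve the unpenalized population problems. The corresponding fitted functions are $\hat\pi_j,\hat m_j$ and $\bar\pi_j,\bar m_j$.

A correct model minimizes its population loss conditionally on $Z$, strictly so where $p_j>0$. On that set either $\bar\pi_j=\pi^\star$ or $\bar m_j=m^\star$, and in both cases $E[Y(\bar\pi_j,\bar m_j)\mid Z]=m^\star$. Define $\varepsilon_j=Y(\bar\pi_j,\bar m_j)-g_0(X)$ where $p_j>0$, and $\varepsilon_j=0$ elsewhere. Then
$$E[\varepsilon_j\mid X]=0. \tag{1}$$
This is the only use of Assumption 1(iii) in the proofs.

With $\hat Y_j=Y(\hat\pi_j,\hat m_j)$ and $\hat Q=E_n[pp']$, the estimator is
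$$\hat\beta=\hat Q^{-1}E_n[p\circ\hat Y],\qquad \hat g(x)=p(x)'\hat\beta .$$
Adding scalars to vectors entrywise, define
$$\varphi=Q^{-1}\{p\circ(\varepsilon+r)\},\quad \hat\varphi=\hat Q^{-1}\{p\circ(\hat Y-\hat g)\},\quad \Omega=E[\varphi\varphi'],\quad\hat\Omega=E_n[\hat\varphi\hat\varphi'].$$
Note that $E\varphi=0$.

The confidence sets of level $1-\eta$ are $\hat g(x)\pm c^\star\hat\sigma(x)$, where $\hat\sigma(x)^2=p(x)'\hat\Omega p(x)/n$. Pointwise intervals use $c^\star=\Phi^{-1}(1-\eta/2)$. The uniform band uses the $(1-\eta)$-quantile, under $P^*$, of
$$\sup_{x\in\mathcal X}\frac{|p(x)'\hat\Omega^{1/2}\mathcal N|}{\|\hat\Omega^{1/2}p(x)\|}.$$

### 2.3 Penalty Parameter Selection

Define
$$w_j=p_jDe^{-\bar\gamma_j'Z},\quad u_j=Y_1-\bar\alpha_j'Z,\quad U_{\gamma,j}=p_j(1-D)-w_j,\quad U_{\alpha,j}=w_ju_j.$$
The population first order conditions are $E[U_{\gamma,j}Z]=E[U_{\alpha,j}Z]=0$.

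Choose a tail probability $\tau=\tau_n$ and put $L=\log(d_zn/\tau)$. Pilot fits use penalties equal to $\sqrt{L^3/n}$ times numbers in $[\underline c_n,\bar c_n]$, which may depend on the data. Substituting the pilot fits in each $U\in\{U_{\gamma,j},U_{\alpha,j}\}$ gives $\hat U$. Let $\hat q$ be the $(1-\tau)$-quantile under $P^*$ of $\|n^{-1/2}\sum_ie_i\hat U_iZ_i\|_\infty$, where the $e_i$ are independent standard normals. For fixed $c_0>1$ and $c>0$, the final penalties are
$$\lambda_{\gamma,j}=c_0\hat q_{\gamma,j}/\sqrt n,\qquad \lambda_{\alpha,j}=\max\{c_0\hat q_{\alpha,j}/\sqrt n,\ c\lambda_{\gamma,j}\}.$$
The maximum has no effect under BN's hypothesis $\lambda_{\alpha,j}/\lambda_{\gamma,j}\ge c$, and it is how they suggest enforcing that hypothesis.

## 3 Theory Overview

Put $\Delta_j=\hat Y_j-Y(\bar\pi_j,\bar m_j)$. The first stage enters the second-stage analysis only through
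$$B=\sqrt n\,E_n[p\circ\Delta]\qquad\text{and}\qquad\omega^2=E_n\|p\circ\Delta\|^2 .$$

### 3.1 Uniform First-Stage Convergence

**Assumption 2 (First Stage).** There are constants $C_0$ and $\kappa>1$, and a sequence $s\ge1$, such that:

(i) Almost surely, for all $j$, $\|Z\|_\infty\le C_0$, $\bar\gamma_j'Z\ge-C_0$ and $E[\exp(u_j^2/C_0^2)\mid Z]\le C_0$.

(ii) Let $S_j$ be the union of the supports of $\bar\gamma_j$ and $\bar\alpha_j$. With probability tending to one, for all $j$ and $b$,
$$\|b_{S_j^c}\|_1\le\kappa\|b_{S_j}\|_1\ \Longrightarrow\ \|b_{S_j}\|_1^2\le s\,E_n[w_j(b'Z)^2].$$

(iii) $\min_{j,l}E[U_{\gamma,j}^2Z_l^2]\gtrsim1$.

(iv) $c_0>(\kappa+1)/(\kappa-1)$, $k\tau\to0$, $k/n\to0$, $\xi_\infty\lesssim\underline c_n$, and
$$\xi_\infty s^2\bar c_n^2L^5/n\to0,\qquad \xi_\infty^4L^7/n\to0 .$$

These are the hypotheses of BN Lemma 3.1, with $s=s_k/\nu_0^2$ in their notation. Here $\nu_0$ may also shrink with $n$. The Hessian in (ii) carries the weight $p_j$, as it does in their proofs. They pass freely between $\log d_z$, $\log(d_zn)$ and $\log(d_z/\tau)$, and we write $L$ for all three.

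**Lemma 1 (First-Stage Convergence).** Under Assumptions 1 and 2,
$$\|B\|_\infty\lesssim_P sL/\sqrt n,\qquad \max_jE_n[p_j^2\Delta_j^2]\lesssim_P s^2L/n .$$

BN's bounds have additional factors $\xi_\infty^2$ and $\xi_\infty^4$. We save these by using $Ep_j^2\lesssim1$.

### 3.2 One Comparison for Both Bootstraps

Lemma 1 needs all $2k$ penalties to dominate their scores at once. An additive $o(1)$ bootstrap error would not survive the union bound. A relative error does.

**Lemma 2 (Gaussian Comparison).** Let $V,V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$, and let $W=n^{-1/2}\sum_iV_i$. Let $G\sim N(0,\Gamma)$, where $\Gamma$ is any positive semidefinite matrix. For $\theta>0$ put
$$v=\theta\|V\|_\infty/\sqrt n,\qquad \mu=nEv^3+\theta^2\|\Gamma-\Sigma\|_\infty,\qquad \mu_*=nE[v^3\mathbf 1\{v>1\}].$$
If $\mu\le1$, then for an absolute constant $C$, all $q\in\mathbb R$ and all $\delta>0$,
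$$P(\|W\|_\infty>q+2\delta)\le(1+C\mu)P(\|G\|_\infty>q)+C(\mu_*+de^{-\theta\delta}),\tag{2}$$
$$P(\|G\|_\infty>q+2\delta)\le P(\|W\|_\infty>q)+C(\mu+de^{-\theta\delta}).\tag{3}$$

The lemma holds for every $\Gamma$ near $\Sigma$, so an estimated covariance can be substituted directly.

### 3.3 Linearizing the Second Stage

**Lemma 3 (Linearization).** Suppose that Assumption 1 holds, $\max_jE[\varepsilon_j^2\mid X]\lesssim1$, $\xi^2\log k/n\to0$ and $\|B\|\lesssim_P1$. Put $\rho=\xi(1+\sqrt k\,\bar r)/\sqrt n$. For nonrandom matrices $A$ with $k$ rows and $\|A\|\le1$,
$$\big\|A'\{\sqrt n(\hat\beta-\beta)-\sqrt nE_n\varphi-Q^{-1}B\}\big\|\lesssim_P\rho\|A\|_F,\tag{4}$$
$$\big(E_n\|A'(\hat\varphi-\varphi)\|^2\big)^{1/2}\lesssim_P\rho\|A\|_F+\omega .\tag{5}$$
Moreover $\|\hat g-g_0\|_{L^2}\lesssim_P\sqrt{k/n}+\|r\|_{L^2}$.

We take $A$ to be a unit vector for intervals and $A=I_k$ for bands.

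## 4 Main Results

Like BN's theorems, ours apply to any first stage whose limits satisfy (1). Corollary 1 specializes them to the Lasso fits.

### 4.1 Pointwise Inference

**Assumption 3 (Pointwise Limit Theory).** Let $\bar\varepsilon=\max_j|\varepsilon_j|+\bar r$.

(i) $\max_jE[\varepsilon_j^2\mid X]\lesssim1$.

(ii) $\sup_xE[\bar\varepsilon^2\mathbf 1\{\bar\varepsilon>\delta\sqrt n/\xi\}\mid X=x]\to0$ for each $\delta>0$.

(iii) $\xi^2\log k/n\to0$ and $k\xi^2\bar r^2/n\to0$.

**Theorem 1 (Pointwise Normality).** Suppose that Assumptions 1 and 3 hold and $\|B\|=o_P(1)$. For any nonrandom unit vectors $a$ with $a'\Omega a\gtrsim1$,
$$\frac{\sqrt n\,a'(\hat\beta-\beta)}{(a'\Omega a)^{1/2}}\to_dN(0,1).$$
If $\bar r\to0$, then $r$ may be dropped from the definition of $\Omega$. If $\omega=o_P(1)$, then $\Omega$ may be replaced by $\hat\Omega$. For $a=a(x)$, the quantity $p(x)'(\hat\beta-\beta)$ may be replaced by $\hat g(x)-g_0(x)$ provided $\sqrt n\,r(x)=o(\|\Omega^{1/2}p(x)\|)$. When the last two replacements are allowed, the pointwise interval has coverage $1-\eta+o(1)$.

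### 4.2 Uniform Inference

**Assumption 4 (Uniform Limit Theory).**

(i) $\mathcal X$ is bounded, and $a(\cdot)$ is Lipschitz with constant at most $k^C$.

(ii) $\max_jE[\varepsilon_j^2\mid X]\lesssim1$ and $\max_jE[\varepsilon_j^4\mid X]\lesssim\log k$.

(iii) $\sqrt n\sup_x|r(x)|/\|p(x)\|=o(1/\sqrt{\log k})$.

(iv) $k^3\xi^2\log n/n\to0$.

(v) $\inf_xa(x)'\Omega a(x)\gtrsim1$.

**Theorem 2 (Validity of Uniform Confidence Bands).** Suppose that Assumptions 1 and 4 hold and
$$\|B\|=o_P(1),\qquad\omega^2\lesssim_P\frac1{k\log n},\qquad\sup_x|a(x)'Q^{-1}B|=o_P\Big(\frac1{\sqrt{\log k}}\Big).\tag{6}$$
Then
$$P\big(|\hat g(x)-g_0(x)|\le c^\star\hat\sigma(x)\text{ for all }x\in\mathcal X\big)\to1-\eta .$$

**Corollary 1 (Doubly-Robust Inference).** Use the procedure of Section 2, and let Assumptions 1 and 2 hold.

(a) If $s\sqrt kL/\sqrt n\to0$, then $\|B\|+\omega=o_P(1)$, so the conclusions of Theorem 1 hold under Assumption 3.

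(b) If $s^2k^2L\log n\lesssim n$, then (6) holds, so the band has coverage $1-\eta+o(1)$ under Assumption 4.

### 4.3 Comparison with the Original Hypotheses

BN's Conditions 1 and 2 imply the first two parts of (6). Their sparsity bounds,
$$s\xi_\infty^2\sqrt kL/\sqrt n\to0\qquad\text{and}\qquad\xi_\infty^5s^2k^2L/n^{1-1/m}\to0,$$
imply those of Corollary 1. Here $m$ is their moment exponent.

The set $\mathcal X$ is bounded because their controls are. The rest of Assumption 4(i)–(ii) follows from their Assumptions 4.1(ii) and 4.2(ii)(b) with $m\ge4$, taking the Lipschitz bound to be at least $e$. Assumption 4(iv) is weaker than their condition (iv) in Theorem 4.4, which requires $k^4\xi^2\log^5n/n\to0$. We do not assume their conditions (i) and (ii).

Their undersmoothing condition (iii) is printed without the factor $\sqrt n$. This must be a misprint, since with fixed $k$ it permits a bias $n^{-1/4}$ in a band of width $n^{-1/2}$. With the factor restored, it implies Assumption 4(iii).

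Three hypotheses above are missing from BN's statements but are used in their proofs. Appendix B shows that each is needed in the theorems for a general first stage.

1. **The variance lower bound.** BN use $\Omega\succeq\underline\sigma^2Q^{-1}$, which does not follow from lower bounds on the separate variances of the $\varepsilon_j$. We assume a lower bound only in the directions under study. It holds, for example, if $\operatorname{Var}(m^\star\mid X)\gtrsim1$, because $E[p\circ\varepsilon\mid Z]=p(m^\star-g_0)$.
2. **The rate $k\xi^2\bar r^2/n\to0$ in Theorem 1.** Their proof invokes an unstated "condition (ii)" to make the linearization remainder vanish. A stronger rate than ours appears in Semenova and Chernozhukov (2021, Theorem 3.1).
3. **The last part of (6).** Their proof absorbs the first-stage bias into a remainder that must then vanish at a logarithmic rate. By Corollary 1(b), this requirement already follows from their sparsity bounds for their estimator. For other first stages, it follows from their Condition 1, $\|B\|_\infty=o_P(k^{-1/2})$, whenever $\sup_x\|Q^{-1}a(x)\|_1\lesssim\sqrt{k/\log k}$.

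BN Theorems 4.2 and 4.3, a strong approximation and a rate for $\hat\Omega$, are intermediate steps toward inference. Our argument bypasses them, and we do not reprove them.

## 5 Estimation of the Conditional Average Treatment Effect

Replacing $(D,Y_1)$ by $(1-D,Y_0)$ gives the procedure for $E[Y_0\mid X=x]$. Lemma 1 applies to it under the corresponding assumptions.

Subtracting the signals of the two arms gives $k$ signals whose errors about the CATE satisfy (1). For these, $B$ is the difference of the two bias vectors, and $\omega$ is at most the sum of its two values. The second-stage proofs use nothing else about the form of the signals. Hence the results of Section 4 hold for the CATE, with the second-stage assumptions imposed on the differenced quantities.

## 6 Conclusion

Double robustness enters only through the centering identity (1). The calibrated losses make the first-stage bias second order whether or not the models are correct. Once these two facts are separated, one elementary comparison inequality is enough to justify both the penalties and the confidence band.

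## References

Baybutt, A. and M. Navjeevan (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Chatterjee, S. (2005). A simple invariance theorem. Preprint.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chetverikov, D. and J. R.-V. Sørensen (2021). Analytic and bootstrap-after-cross-validation methods for selecting penalty parameters of high-dimensional M-estimators. Preprint.

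*Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). arXiv:2612.20356.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

*High-dimensional moderate deviations and Gaussian bootstrap over rectangles* (2026). arXiv:2612.11551.

Kuchibhotla, A. K., S. Mukherjee and D. Banerjee (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* 79.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Semenova, V. and V. Chernozhukov (2021). Debiased machine learning of conditional average treatment effects and other causal functions. *Econometrics J.* 24. Corrected version: arXiv:1702.06240.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

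## Appendix A. Proofs for Results in Main Text

Besides elementary facts about the normal distribution, we use three classical results.

* **Bernstein's inequality.** If $Ee^{|V|/K}\le2$ and $1\le L\le n$, then $P(|(E_n-E)V|>CK\sqrt{L/n})\le2e^{-3L}$.
* **Lindeberg's and Raikov's theorems.** Suppose that $V=V^{(n)}$ has mean 0 and variance 1, and $E[V^2\mathbf 1\{|V|>\delta\sqrt n\}]\to0$ for each $\delta>0$. Then $\sqrt nE_nV\to_dN(0,1)$ and $E_nV^2\to_P1$.
* **Rudelson's inequality**, in the form given by Belloni et al. (2015): $E\|\hat Q-Q\|\lesssim\xi^2\log k/n+(\|Q\|\xi^2\log k/n)^{1/2}$. For Theorem 2 the variance bound $E\|\hat Q-Q\|_F^2\lesssim k\xi^2/n$ suffices instead.

### A.1 Proof of Lemma 2

For $y\in\mathbb R^d$ let
$$H(y)=\sum_{l=1}^d\big(e^{\theta(y_l-q-\delta)}+e^{\theta(-y_l-q-\delta)}\big),\qquad\psi=\frac H{1+H}.$$
Then
$$\mathbf 1\{\|y\|_\infty>q+2\delta\}-e^{-\theta\delta}\le\psi(y)\le\mathbf 1\{\|y\|_\infty>q\}+2de^{-\theta\delta}.\tag{7}$$

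Write $|\nabla^i\psi|$ for the sum of the absolute values of all partial derivatives of order $i$. We have $|\nabla^iH|\le\theta^iH$, and $F(t)=t/(1+t)$ satisfies $t^i|F^{(i)}(t)|\le i!\,F(t)$. The chain rule gives
$$|\nabla^i\psi|\lesssim\theta^i\psi,\qquad i=1,\dots,4.\tag{8}$$
In particular $\psi(y+z)\le e^{C\theta\|z\|_\infty}\psi(y)$.

Expand $\psi(y+V/\sqrt n)$ to second order about $y$. By (8), the remainder is $O(v^3\psi(y))$ when $v\le1$. When $v>1$ it is $O(v^3)$, as we see by bounding each term separately and using $\psi\le1$. Take expectations and replace $\Sigma$ by $\Gamma$ to obtain
$$E\psi(y+V/\sqrt n)=\psi(y)+\frac{\langle\Gamma,\nabla^2\psi(y)\rangle}{2n}+O\Big(\frac{\mu\psi(y)+\mu_*}n\Big).\tag{9}$$

Next let $m(t)=E\psi(y+\sqrt{t/n}\,G)$ and $g=\theta^2\|\Gamma\|_\infty/n$. Then $g\le Ev^2+\mu/n\le2(\mu/n)^{2/3}$, so $g^2\le4\mu/n$. By Gaussian integration by parts, differentiating $m$ applies the operator $\langle\Gamma,\nabla^2\rangle/(2n)$ to $\psi$. Thus (8) gives $|m'|\lesssim gm$ and $|m''|\lesssim g^2m$. The first bound shows that $m(t)\asymp\psi(y)$ on $[0,1]$. The second then shows that $m(1)$ also has the expansion (9). Therefore
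$$|E\psi(y+V/\sqrt n)-E\psi(y+G/\sqrt n)|\lesssim\{\mu E\psi(y+G/\sqrt n)+\mu_*\}/n .$$

Take independent copies $G_i$ of $G$ and put
$$A_i=E\psi\big(n^{-1/2}(V_1+\dots+V_i+G_{i+1}+\dots+G_n)\big).$$
Conditioning on all summands but the $i$th gives $|A_i-A_{i-1}|\le C(\mu A_{i-1}+\mu_*)/n$. Since $\mu\le1$, iteration gives $A_i\lesssim A_0+\mu_*$. Summing the increments then gives $|A_n-A_0|\lesssim\mu A_0+\mu_*$. Now (2) and (3) follow from (7) and $\mu_*\le\mu$. ∎

### A.2 Proofs for the First Stage

We drop the index $j$; all bounds are uniform in it. Fix $c_1$ with $(\kappa+1)/(\kappa-1)<c_1<c_0$. Write
$$\|b\|_w^2=E_n[w(b'Z)^2],\quad\delta_\gamma=\hat\gamma-\bar\gamma,\quad\delta_\alpha=\hat\alpha-\bar\alpha,\quad h=\delta_\gamma'Z,\quad f=\delta_\alpha'Z.$$
Let $\ell_\gamma,\ell_\alpha$ be the two unpenalized sample losses, and let $\lambda=\max(\lambda_\gamma,\lambda_\alpha)$.

**Lemma 4 (Deterministic Lasso Bound).** Suppose that $\|Z\|_\infty\le C_0$, that the implication in Assumption 2(ii) holds, and that
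$$E_n[wu^2(b'Z)^2]\lesssim\|b\|_w^2+\|b\|_1^2/s\quad\text{for all }b.\tag{10}$$
Suppose also that the penalties are positive, $s\lambda$ is below a sufficiently small constant, and
$$\lambda_\gamma\ge c_1\|E_n[U_\gamma Z]\|_\infty,\qquad\lambda_\alpha\ge c_1\|E_n[U_\alpha Z]\|_\infty.\tag{11}$$
Then $|h|\le1/2$, $\|\delta_\gamma\|_1\lesssim s\lambda$, and
$$E_n[w\{(1+u^2)h^2+f^2\}]+\lambda_\alpha\|\delta_\alpha\|_1\lesssim s\lambda^2 .$$

*Proof.* The first penalized objective is coercive by convexity and (11), and the second because $\ell_\alpha\ge0$. So minimizers exist. Put $\varrho=(\kappa-1)/(\kappa+1)>1/c_1$. Every vector $b$ satisfies
$$\|b_S\|_1-\|b_{S^c}\|_1=2\|b_S\|_1-\|b\|_1\le2\sqrt s\|b\|_w-\varrho\|b\|_1 .$$
Indeed, $\|b_S\|_1\le\sqrt s\|b\|_w$ inside the cone of Assumption 2(ii), and $\|b_S\|_1\le\|b\|_1/(\kappa+1)$ outside it. The first order conditions and the triangle inequality therefore give
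$$\delta_\gamma'\nabla\ell_\gamma(\hat\gamma)\le\lambda_\gamma(\|\bar\gamma\|_1-\|\hat\gamma\|_1)\le\lambda_\gamma(2\sqrt s\|\delta_\gamma\|_w-\varrho\|\delta_\gamma\|_1),\tag{12}$$
and the same with $\alpha$ in place of $\gamma$.

Let $b=t\delta_\gamma$, where $t\in(0,1]$ is the largest number with $C_0\|b\|_1\le1/2$. Since $x(1-e^{-x})\ge x^2/2$ for $|x|\le1/2$, convexity and (11) give
$$b'\nabla\ell_\gamma(\hat\gamma)\ge b'\nabla\ell_\gamma(\bar\gamma+b)=b'E_n[U_\gamma Z]+E_n[w(1-e^{-b'Z})b'Z]\ge\tfrac12\|b\|_w^2-\lambda_\gamma\|b\|_1/c_1 .$$
Combining this with $t$ times (12),
$$\tfrac12\|b\|_w^2+(\varrho-1/c_1)\lambda_\gamma\|b\|_1\le2\lambda_\gamma\sqrt s\|b\|_w .$$
Hence $\|b\|_w^2\lesssim s\lambda_\gamma^2$ and $\|b\|_1\lesssim s\lambda_\gamma$. As $s\lambda$ is small, this forces $t=1$. By (10), $E_n[w(1+u^2)h^2]\lesssim s\lambda^2$.

For the outcome regression,
$$\delta_\alpha'\nabla\ell_\alpha(\hat\alpha)=E_n[we^{-h}f^2]-\delta_\alpha'E_n[U_\alpha Z]-E_n[wu(e^{-h}-1)f].$$
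Here $e^{-h}\ge1/2$, and the last term is $O(\lambda\sqrt s\|\delta_\alpha\|_w)$ by Cauchy–Schwarz. So (11) and (12) give
$$\tfrac12\|\delta_\alpha\|_w^2+(\varrho-1/c_1)\lambda_\alpha\|\delta_\alpha\|_1\lesssim\lambda\sqrt s\|\delta_\alpha\|_w .$$
Both terms on the left are therefore $O(s\lambda^2)$. ∎

#### Proof of Lemma 1

*Step 1: Concentration.* Each $U\in\{U_\gamma,U_\alpha\}$ satisfies $|U|\lesssim p_j(1+|u|)$. Hence
$$EU^2\lesssim1,\qquad E|U|^3\lesssim\xi_\infty,\qquad EU^8\lesssim\xi_\infty^8 .$$
Choose $C_1$ with $E[u^2\mid Z]\le C_1$. Apply Bernstein's inequality with a union bound over $O(kd_z^2)$ variables. With probability tending to one,
$$\|E_n[UZ]\|_\infty+\|(E_n-E)[w(u^2-C_1)ZZ']\|_\infty\lesssim\xi_\infty\sqrt{L/n},\tag{13}$$
$$|(E_n-E)U^2|+\|(E_n-E)[U^2ZZ']\|_\infty\lesssim\xi_\infty^2\sqrt{L/n}=o(L^{-2}).\tag{14}$$
Let $\mathcal E$ be the event that these bounds and the compatibility condition hold for all $j$. By unconfoundedness, $E[w(u^2-C_1)ZZ']$ is negative semidefinite. Also $s\xi_\infty\sqrt{L/n}\to0$. Thus (10) holds on $\mathcal E$.

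*Step 2: Pilot fits.* The pilot penalties are at least of order $L\xi_\infty\sqrt{L/n}$, and $s\bar c_n\sqrt{L^3/n}\to0$. By (13), Lemma 4 applies to them on $\mathcal E$ for large $n$. For the pilot fits,
$$\hat U_\gamma-U_\gamma=w(1-e^{-h}),\qquad\hat U_\alpha-U_\alpha=wu(e^{-h}-1)-we^{-h}f .$$
Since $w\lesssim\xi_\infty$, it follows that
$$E_n(\hat U-U)^2\lesssim\xi_\infty s\bar c_n^2L^3/n=o(1/L).\tag{15}$$

*Step 3: Final penalties.* Work on $\mathcal E$. By (14) and (15), $E_n\hat U^2\lesssim1$ and $E_n[\hat U_\gamma^2Z_l^2]\gtrsim1$. A Gaussian union bound gives $\hat q\lesssim\sqrt L$. Considering a single coordinate gives $\hat q_\gamma\gtrsim\Phi^{-1}(1-\tau/2)\to\infty$. Hence the final penalties satisfy
$$\lambda\lesssim\sqrt{L/n},\qquad\sqrt n\min(\lambda_\gamma,\lambda_\alpha)\to\infty.\tag{16}$$

Let $\hat G=n^{-1/2}\sum_ie_i\hat U_iZ_i$, and define $G$ likewise with $U$. By (15) and a Gaussian union bound, $P^*(\|\hat G-G\|_\infty>1)\le1/n$. Thus $P^*(\|G\|_\infty>\hat q+1)\le\tau+1/n$.

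Apply (2) with $V=UZ$, $\Gamma=E_n[U^2ZZ']$, $\theta=L$ and $\delta=1$. By Step 1 and Assumption 2(iv),
$$\mu\lesssim L^3\xi_\infty/\sqrt n+o(1)\to0,\qquad\mu_*\le nEv^8\lesssim L^8\xi_\infty^8/n^3\lesssim1/n,\qquad d_ze^{-L}\le1/n .$$
So the nonrandom function $\bar F(t)=P(\|\sqrt nE_n[UZ]\|_\infty>t)$ satisfies $\bar F(\hat q+3)\le C(\tau+1/n)$ on $\mathcal E$.

Let $t_*$ be the smallest $t\ge0$ with $\bar F(t)\le C(\tau+1/n)$. It is nonrandom, and $\hat q+3\ge t_*$ on $\mathcal E$. Consequently, outside an event of probability at most $P(\mathcal E^c)+2kC(\tau+1/n)=o(1)$, all $2k$ scores satisfy
$$\|\sqrt nE_n[UZ]\|_\infty\le\hat q+3 .$$
By (16) and $c_1<c_0$, this implies (11) for large $n$. Lemma 4 therefore applies to the final fits. Since $\lambda\lesssim\lambda_\alpha$, it gives $\|\delta_\gamma\|_1+\|\delta_\alpha\|_1\lesssim s\lambda$.

*Step 4: Signals.* Direct substitution gives
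$$p_j\Delta_j=f\{p_j(1-D)-we^{-h}\}+U_\alpha(e^{-h}-1).\tag{17}$$
Its sample mean is
$$\delta_\alpha'\nabla\ell_\gamma(\hat\gamma)-\delta_\gamma'E_n[U_\alpha Z]+E_n[wu(e^{-h}-1+h)].$$
The first order conditions give $\|\nabla\ell_\gamma(\hat\gamma)\|_\infty\le\lambda_\gamma$. The absolute value of the mean is thus at most
$$\lambda(\|\delta_\alpha\|_1+\|\delta_\gamma\|_1)+E_n[w|u|h^2]\lesssim s\lambda^2\lesssim sL/n .$$
Considering $D=0$ and $D=1$ separately in (17) also shows that $|p_j\Delta_j|\lesssim s\lambda(|U_\gamma|+|U_\alpha|)$. Since $E_nU^2\lesssim1$, we get $E_n[p_j^2\Delta_j^2]\lesssim s^2L/n$. ∎

#### Proof of Corollary 1

Lemma 1 gives $\|B\|^2\lesssim_Pks^2L^2/n$ and $\omega^2\lesssim_Pks^2L/n$. This proves (a), and the bound on $\omega$ in (b). In case (b), Assumption 2(iv) also gives
$$(ks^2L^3/n)^2=(s^2k^2L/n)(s^2L^5/n)\to0 .$$
So $\|B\|^2=o_P(1/L)$. Since $\log k\le L$ for large $n$, the rest of (6) follows. ∎

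### A.3 Proofs for the Second Stage

#### Proof of Lemma 3

By Rudelson's inequality we may assume $\|\hat Q\|+\|\hat Q^{-1}\|\lesssim1$. This event depends only on $\mathbf X=(X_1,\dots,X_n)$. With $S_\varepsilon=\sqrt nE_n[p\circ\varepsilon]$ and $S_r=\sqrt nE_n[pr]$,
$$\sqrt n(\hat\beta-\beta)=\hat Q^{-1}(S_\varepsilon+S_r+B).\tag{18}$$
Both sums are centered, so $E\|S_\varepsilon\|^2\lesssim k$ and $E\|S_r\|^2\lesssim k\bar r^2$. The $L^2$ rate follows from (18) and the projection inequality $\|\hat Q^{-1/2}E_n[pr]\|^2\le E_nr^2$.

Since $p\ge0$, Minkowski's inequality gives
$$E[\{b'(p\circ\varepsilon)\}^2\mid X]\lesssim(|b|'p)^2\quad\text{for all }b.\tag{19}$$
Apply this to the columns of any $\mathbf X$-measurable matrix $K$. By (1) and conditional independence,
$$E[\|K'S_\varepsilon\|^2\mid\mathbf X]=E[E_n\|K'(p\circ\varepsilon)\|^2\mid\mathbf X]\lesssim\|K\|_F^2 .\tag{20}$$

Put $R=Q^{-1}A$, $\hat R=\hat Q^{-1}A$ and $K=\hat R-R=\hat Q^{-1}(Q-\hat Q)R$. Then
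$$E\|(\hat Q-Q)R\|_F^2\le E[\|p\|^2\|R'p\|^2]/n\lesssim\xi^2\|A\|_F^2/n ,$$
so $\|K\|_F\lesssim_P\xi\|A\|_F/\sqrt n$. The vector in (4) equals $K'(S_\varepsilon+S_r+B)$. Hence (4) follows from (20) and the bounds on $S_r$ and $B$.

For (5), write
$$A'(\hat\varphi-\varphi)=K'\{p\circ(\varepsilon+r)\}+\hat R'(p\circ\Delta)-(\hat R'p)\,p'(\hat\beta-\beta).$$
In root mean square, the first term is $O_P((1+\bar r)\|K\|_F)$ by (20), and the second is $O(\omega)$. In the third term substitute (18). For each observation $i$, (20) and Cauchy–Schwarz give
$$E[\{p(X_i)'\hat Q^{-1}S_\varepsilon\}^2\mid\mathbf X]\lesssim\xi^2,\qquad|p(X_i)'\hat Q^{-1}(S_r+B)|\lesssim\xi\|S_r+B\| .$$
The weights $\|\hat R'p(X_i)\|^2$ are $\mathbf X$-measurable, and their average is $O(\|A\|_F^2)$. So the third term has root mean square $O_P(\rho\|A\|_F)$. ∎

#### Proof of Theorem 1

With $b=Q^{-1}a$ we have $|a'\varphi|\le(|b|'p)\bar\varepsilon$, where $|b|'p\lesssim\xi$ and $E(|b|'p)^2\lesssim1$. Conditioning on $X$ and using Assumption 3(ii) verifies Lindeberg's condition for $a'\varphi/(a'\Omega a)^{1/2}$.

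Since $\rho\to0$, (4) with $A=a$ gives the normal limit. If $\omega=o_P(1)$, then (5) and Raikov's theorem give $a'\hat\Omega a/a'\Omega a\to_P1$. By (1), dropping $r$ changes $\Omega$ by $Q^{-1}E[r^2pp']Q^{-1}$, which has norm $O(\bar r^2)$. Finally, $\hat g(x)-g_0(x)=p(x)'(\hat\beta-\beta)-r(x)$. ∎

**Lemma 5 (Density of a Gaussian Maximum).** The largest absolute value $M$ of finitely many jointly Gaussian $N(0,1)$ variables has a density bounded by $1+t$ at $t\ge0$.

*Proof.* Write $M=\max_ib_i'\mathcal N$ with distinct unit vectors $b_i$, so that ties have probability zero. Put $\zeta_i=b_i'\mathcal N$. Index $i$ attains the maximum exactly when
$$\zeta_i\ge A_i:=\max_{l\ne i}\frac{b_l'(\mathcal N-\zeta_ib_i)}{1-b_l'b_i},$$
and $A_i$ is independent of $\zeta_i$. So $M$ has density $\Phi'(t)\sum_iP(A_i\le t)$. Moreover,
$$\{1-\Phi(t)\}\sum_iP(A_i\le t)=\sum_iP(A_i\le t\le\zeta_i)\le1 .$$
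The Mills ratio bound $\Phi'(t)/\{1-\Phi(t)\}\le1+t$ finishes the proof. ∎

#### Proof of Theorem 2

Put $N=k\log n$ and $W=\sqrt nE_n\varphi$. Assumption 4(iv) says that $k\xi/\sqrt n=o(N^{-1/2})$. Assumption 4(iii) gives $\bar r\lesssim\xi/\sqrt n$. Hence $\sqrt k\,\bar r\to0$ and $\sqrt k\,\rho\lesssim N^{-1/2}$.

*Step 1: Variance estimation.* By (19), $\|\Omega\|\lesssim1$. Conditionally on $X$, Minkowski's inequality gives $E[\|\varphi\|^4\mid X]\lesssim\|p\|^4\log k$. Therefore
$$E\|\varphi\|^3\lesssim k\xi\log k,\qquad E\|E_n[\varphi\varphi']-\Omega\|_F^2\le E\|\varphi\|^4/n\lesssim k\xi^2\log k/n\lesssim1/N .$$
By (5) with $A=I_k$, we have $E_n\|\hat\varphi-\varphi\|^2\lesssim_P1/N$. Cauchy–Schwarz now gives $\|\hat\Omega-\Omega\|\lesssim_PN^{-1/2}$. So, with probability tending to one, $\hat\Omega$ belongs to
$$\mathcal O=\{\Omega_1\succeq0:\|\Omega_1-\Omega\|\le N^{-1/3}\}.$$

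*Step 2: Discretization.* By Assumption 4(i), for $t\le1$ the set $\{a(x):x\in\mathcal X\}$ contains a $t$-net with at most $(k/t)^C$ points. Let $a_1,\dots,a_d$ be such a net for $t=1/N$, so that $\log d\lesssim\log N$. Define
$$M(y)=\max_l\frac{|a_l'y|}{(a_l'\Omega a_l)^{1/2}},\qquad T_{\Omega_1}(y)=\sup_x\frac{|a(x)'y|}{\{a(x)'\Omega_1a(x)\}^{1/2}} .$$
By Assumption 4(v), uniformly over $\Omega_1\in\mathcal O$ and $y\in\mathbb R^k$,
$$|T_{\Omega_1}(y)-M(y)|\lesssim N^{-1/3}M(y)+\|y\|/N.\tag{21}$$
Let $G\sim N(0,\Omega)$, and let $F$ be the distribution function of $M(G)$. The net with $t=1/k$ shows that
$$EM(G)\lesssim\sqrt{\log k}+E\|G\|/k\lesssim\sqrt{\log k}.$$

*Step 3: Comparison.* Write $U\approx U'$ if, for some $\delta_n=o(1/\sqrt{\log k})$ and uniformly in $t$,
$$P(U>t+\delta_n)\le P(U'>t)+o(1),\qquad P(U'>t+\delta_n)\le P(U>t)+o(1).$$
This relation is transitive, and it holds whenever $U-U'=o_P(1/\sqrt{\log k})$. For each $K>0$, Markov's inequality and Lemma 5 give
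$$\sup_t\{F(t+\delta_n)-F(t)\}\le C/K+\delta_n(1+K\sqrt{\log k}).$$
Let $n\to\infty$ and then $K\to\infty$. It follows that
$$U\approx M(G)\quad\Longrightarrow\quad\sup_t|P(U\le t)-F(t)|\to0.\tag{22}$$

Take any nonrandom sequence $\Omega_1\in\mathcal O$, and let $G_1\sim N(0,\Omega_1)$. Apply Lemma 2 to the vector with coordinates $a_l'\varphi/(a_l'\Omega a_l)^{1/2}$ and the Gaussian vector obtained by replacing $\varphi$ with $G_1$. Choose $\delta=1/\log N$ and $\theta=\log^3N$. Then $de^{-\theta\delta}\to0$ and
$$\mu_*\le\mu\lesssim(k\xi/\sqrt n)\log^{10}N+N^{-1/3}\log^6N\to0 .$$
Thus $M(W)\approx M(G_1)$. As $\Omega_1=\Omega$ is allowed, both variables are $\approx M(G)$. In particular, both are $O_P(\sqrt{\log k})$. Since $\|W\|$ and $\|G_1\|$ are $O_P(\sqrt k)$, (21) yields
$$T_{\hat\Omega}(W)\approx M(G),\qquad T_{\Omega_1}(G_1)\approx M(G).$$

*Step 4: Coverage.* Let $T_n=\sup_x|\hat g(x)-g_0(x)|/\hat\sigma(x)$. By (4) with $A=I_k$, (6), and Assumption 4(iii) and (v),
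$$T_n=T_{\hat\Omega}(W)+o_P(1/\sqrt{\log k}).$$
By (22) and the continuity of $F$, the variable $F(T_n)$ converges in distribution to a uniform variable on $[0,1]$.

The sequence $\Omega_1$ was arbitrary, so the conclusion of (22) holds for $T_{\Omega_1}(G_1)$ uniformly over $\mathcal O$. Taking $\Omega_1=\hat\Omega$ given the data shows that $F(c^\star)\to_P1-\eta$. Finally,
$$P\{F(T_n)<F(c^\star)\}\le P(T_n\le c^\star)\le P\{F(T_n)\le F(c^\star)\},$$
and both outer terms tend to $1-\eta$. ∎

## Appendix B. The Additional Hypotheses Cannot Be Dropped

BN assert their second-stage results for any first stage meeting their high-level conditions. The examples below use that freedom. Unless stated otherwise, the estimated nuisance functions equal their limits.

**Example 1 (Variance lower bound).** Let $Z=X$ be uniform on $\{-1,0,1\}$, $D\sim\text{Bernoulli}(2/3)$ and $Y_1\sim N(0,1)$, all independent. The outcome model is correct, with $\bar m_j=g_0=0$. Listing values at $-1,0,1$, take
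$$p_1=(0,3,4),\qquad p_2=(4,0,0),\qquad p_3=(3,3,3).$$
Then $Q$ is nonsingular and every signal has conditional variance at least $2/3$. The population first order conditions give $\bar\gamma_1=\log2$, $\bar\gamma_2=-\log2$ and $\bar\gamma_3=0$. Hence the functions $p_j/\bar\pi_j$ are $(0,6,6)$, $(6,0,0)$ and $(6,6,6)$. For $z=(1,1,-1)'$ we get $z'(p\circ\varepsilon)=0$. The denominator in BN Theorem 4.1 thus vanishes in the direction $Qz=(4,4,6)'/3$.

For bands, add to $\mathcal X$ a point $x_0$ of probability zero with $p(x_0)=Qz$, and take $\hat m_3\equiv n^{-3/4}$. BN's Conditions 1 and 2 hold, and so does (6). By Lemma 3, $\sqrt n|\hat g(x_0)|$ is of exact order $n^{-1/4}$, while $\sqrt n\hat\sigma(x_0)\lesssim_Pn^{-1/2}$. Since $c^\star$ is bounded, coverage tends to zero.

**Example 2 (Approximation error).** Take $k\asymp n^{2/3}$ equally likely cells, each with two equally likely points. On cell $j$ let $p_j$ take the values $\sqrt k$ and $2\sqrt k$, and let it vanish elsewhere. Let $g_0$ take the corresponding values $2$ and $-1$. Use standard normal noise, a fair coin for $D$, and known nuisance functions. Then $\beta=0$, $\Omega$ is a fixed multiple of $I_k$, and BN's stated pointwise hypotheses hold.

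Let $f_j$ be the fraction of the observations in cell $j$ that fall on its second point. Then
$$E[\hat\beta_j\mid\mathbf X]=k^{-1/2}\,\frac{2-4f_j}{1+3f_j}.$$
The fraction on the right is strongly convex in $f_j\in[0,1]$ and vanishes at $1/2$. Condition on the cell counts, which are all of order $n/k$ with probability tending to one. The $\hat\beta_j$ are then independent, with means $\gtrsim\sqrt k/n$ and variances $\lesssim1/n$. For $a=k^{-1/2}(1,\dots,1)'$, the variable $\sqrt n\,a'\hat\beta$ has bounded conditional variance and conditional mean $\gtrsim k/\sqrt n\to\infty$. The normal limit fails.

**Example 3 (First-stage bias).** Let $J\asymp n^{1/10}$ be a power of two. Take $J$ equally likely copies of the three-point design in Example 1, with the same nuisance limits and each basis multiplied by $\sqrt J$. Then $k=3J$ and $Q=I_J\otimes Q_0$, where $Q_0$ is the matrix of Example 1.

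For each of the $J-1$ zero-sum rows $v$ of a Sylvester–Hadamard matrix, add a point $x_v$ of probability zero. Let the $i$th block of $p(x_v)$ be $Q_0\{z+cv_i(0,0,1)'\}$, with fixed $c>0$ small enough to keep it positive. Space all the points equally in $[0,1]$.

The variables $p(x_v)'\varphi$ are uncorrelated with variance $24c^2J$, and $\|p(x_v)\|^2\asymp J$. In Example 1 the kernel of $\Omega$ is spanned by $Q_0z$, which is parallel to none of the three original basis vectors. Hence Assumption 4 holds, as do BN's growth conditions.

Let $v^*$ maximize $|p(x_v)'W|$, and put $\delta=(\log J)^{-1/4}$. In block $i$ choose the third $\hat m_j$ to be the constant for which
$$B_j=\operatorname{sign}\{p(x_{v^*})'W\}\,\delta v_i^*/\sqrt J .$$
These constants are uniformly $O_P(n^{-1/2})$, because $E_n[p_j(1-2D)]=-J^{-1/2}(1+o_P(1))$ uniformly over blocks. So BN's Conditions 1 and 2 hold.

Lemma 2, applied as in the proof of Theorem 2, compares the standardized maximum of $|p(x_v)'W|$ with the largest of $J-1$ independent absolute normals. The maximum is therefore $\sqrt{2\log J}+o_P(\delta)$. By (4), the bias adds $\delta/\sqrt{24}$ at $x_{v^*}$, so
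$$T_n\ge\sqrt{2\log J}+\delta/\sqrt{24}+o_P(\delta).$$
A union bound over the at most $4J$ points gives $c^\star\le\sqrt{2\log(8J/\eta)}=\sqrt{2\log J}+o(\delta)$. Coverage again tends to zero.
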